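# A Short Proof of Convergence for Guard-Zone Learning with Wrong Samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pal (Pathak) and Pal stated that, when some training samples are mislabeled, the estimates of the generalized guard-zone algorithm follow a linear combination of the class parameters. Under an ordering condition, they deduced that these estimates end up closer to the true values than the ordinary recursive ones. An exactly solvable example shows that both statements are false as printed. Both conclusions are proved here under weakened forms of three assumptions that the original argument uses tacitly. The proof is self-contained. Almost sure convergence follows from a mean-square estimate by one inequality for a difference of cubes, with no martingale convergence theorem, stopping time or quoted result on stochastic approximation.

## 1. INTRODUCTION

This note takes up the work of Pal (Pathak) and Pal [1] on learning class parameters from mislabeled samples. They had shown in [2] that the ordinary recursive estimate tends to a mixture of the parameters of all the classes. As a remedy, [1] studies the generalized guard-zone algorithm (GGA) of [3], which skips samples lying far from the current estimate of the mean. Theorem 1 of [1] describes the limiting behavior of the GGA, and Theorem 3 of [1] deduces its advantage over the ordinary (non-GGA) estimate. The argument checks seven conditions for two lemmas quoted from Schmetterer [4], and takes the non-GGA limit from [2].

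Neither theorem can be proved as printed. In Section 5 all the printed hypotheses hold, yet the GGA is almost surely worse in the limit. We therefore state what the original argument takes for granted, weaken it, and prove the original conclusions. Along the way we obtain a necessary and sufficient condition for the GGA to follow the mean of the samples it accepts.

We know of no later proof written for these theorems. The shortest general route is through supermartingale convergence, following Gladyshev [5] and Robbins and Siegmund [6]. The closest work of this kind is that of Karandikar and Vidyasagar [7] on intermittently updated averages. Other recent treatments [8–10] prove that the noise series converges, by martingale theory, and then argue along each path. Dvoretzky [11] passes from mean-square to almost sure convergence by stopping the recursion.

The present proof needs none of these tools. The increases of the *cube* of the truncated error have summable expectations, so they can simply be added up. One argument then covers both algorithms and both modes of convergence.

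Several ingredients are borrowed. The mean-square estimate goes back to Robbins and Monro [12]. Splitting the iterate into a noise part and a remainder is standard (see, e.g., [13]), and moving targets were studied by Dupač [14]. Our Lemma 1 is a stochastic relative of a lemma on sequences of Alber, Iusem and Solodov [15], with hypotheses close to those of Li and Milzarek [9]. The cube appears in Tao's proof [16] that a square-integrable function with bounded derivative tends to zero. Here it takes the place of martingale theory.

## 2. THE GUARD-ZONE ALGORITHM

There are $m$ classes. Class $j$ has feature distribution $P_j$ on $\mathbb R^N$ and parameter $\theta^{(j)}=\int f\,dP_j\in\mathbb R^q$, where $f$ is a given statistic. Fix a label $k$, and let $X_1,X_2,\ldots$ be the independent samples carrying it. We write $E_t$ for expectation given $X_1,\ldots,X_t$, and $\|\cdot\|$ for the Euclidean norm.

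The GGA is

$$\hat\theta_1=f(X_1),\qquad \hat\theta_t=\hat\theta_{t-1}+a_tI_t\bigl(f(X_t)-\hat\theta_{t-1}\bigr),\tag{1}$$

where $a_t>0$ are constants and $I_t$ is the indicator that $X_t$ lies in the guard zone $A_t$. In [1] the zone is an ellipsoid centered at the previous estimate of the mean. Here it may be any set determined measurably by $X_1,\ldots,X_{t-1}$. Equivalently, $I_t$ may be any measurable $\{0,1\}$-valued function of $X_1,\ldots,X_t$.

The non-GGA estimate $\tilde\theta_t$ is the case $I_t\equiv1$. In [1] its steps are shifted by one index, which affects nothing below.

## 3. THE MODEL FOR MISLABELED SAMPLES

Let $\pi_j$ be the prior probability of class $j$, and $\alpha_{kj}$ the probability that a member of that class is labeled $k$. Given the class, the label is independent of the features. Each $X_t$ thus has distribution

$$Q=\sum_j\epsilon_{kj}P_j,\qquad \epsilon_{kj}=\frac{\pi_j\alpha_{kj}}{\sum_i\pi_i\alpha_{ki}}.$$

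Assumptions (A1)–(A8) of [1] describe this setup. They also ask that the classes have densities from one parametric family with finite second moments, and that acceptance and rejection both have positive probability. Our proofs do not need these further requirements.

Given the past, the acceptance probability and the *accepted mean* are

$$p_t=Q(A_t),\qquad \nu_t=\frac1{p_t}\int_{A_t}f\,dQ .$$

The statements of [1] concern instead the vectors

$$\bar\theta_t=\sum_j\beta_{kj}(t)\theta^{(j)},\qquad \theta^*=\sum_j\epsilon_{kj}\theta^{(j)},$$

where $\beta_{kj}(t)$ is the weight of class $j$ in the zone. This weight can be read as

$$\beta_{kj}(t)=\epsilon_{kj}P_j(A_t)\qquad\text{or, normalized,}\qquad \beta_{kj}(t)=\epsilon_{kj}P_j(A_t)/p_t .\tag{2}$$

Taken literally, [1, Eq. (4c)] also conditions on the sample and gives $\epsilon_{kj}$ throughout the zone, so that (A13) below could never hold. Our theorems use only $0\le\beta_{kj}(t)\le1$ and apply to each reading.

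The remaining assumptions of [1] are as follows.

- **(A9)** $\sum a_t^2<\infty$.
- **(A10)** $\int\|f\|^2dP_j<\infty$ for each $j$.
- **(A11)** $p_t>\delta$ for all $t$, for some constant $\delta\in(0,1)$.
- **(A12)** $\beta_{kj}(t)\to\beta_{kj}$ for all $k,j$. We then put $\bar\theta=\sum_j\beta_{kj}\theta^{(j)}$.
- **(A13)** Each coordinate of $\bar\theta$ lies strictly between the corresponding coordinates of $\theta^{(k)}$ and $\theta^*$.

Since the zone is random, we understand (A11)–(A13) to hold almost surely (a.s.).

Under (A1)–(A11), Theorem 1 of [1] asserts that $E\|\hat\theta_t-\bar\theta_t\|^2$ converges and that

$$\hat\theta_t-\bar\theta_t\to0\quad\text{a.s.}\tag{3}$$

Under (A1)–(A13), Theorem 3 of [1] asserts that

$$\|\tilde\theta_t-\theta^{(k)}\|-\|\hat\theta_t-\theta^{(k)}\|\to G_k>0\quad\text{a.s.}\tag{4}$$

Call a sequence *slow* if it can be written as $y_t+o(1)$ with $y_t-y_{t-1}=o(a_t)$. Every convergent sequence is slow, since $y_t$ may be taken constant. The assumptions missing from [1] are these:

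- **(H1)** $\sum a_t=\infty$.
- **(H2)** $\nu_t-\bar\theta_t\to0$ a.s.
- **(H3)** $\{\nu_t\}$ is a.s. slow.

Appendix B of [1] uses a stronger form of each. Its Eq. (B.2) sets $a_t=1/t$. The computation after its Eq. (B.7) takes $\nu_t=\bar\theta_t$, overlooking that truncating a class changes its mean. Its Eq. (B.5) treats this target as unchanged from one step to the next.

## 4. CONVERGENCE OF THE ESTIMATES

We use one lemma, which is proved in Appendix A.

**LEMMA 1.** *Assume (A9) and (H1). For $t\ge t_0$ let $r_t\ge0$ be a function of $X_1,\ldots,X_t$, with $Er_{t_0}^2<\infty$. Put $d_t=\max(r_t-r_{t-1},0)$. Suppose there are constants $\delta,K>0$ such that, for $t>t_0$,*

$$Er_t^2\le(1-\delta a_t)Er_{t-1}^2+K^2a_t^2,\tag{C1}$$

$$E_{t-1}d_t^2\le K^2a_t^2.\tag{C2}$$

*Then $r_t\to0$ a.s. and in mean square.*

**THEOREM 1.** *Assume (A9)–(A11) and (H1). Outside a null set, $\hat\theta_t-\nu_t\to0$ if and only if $\{\nu_t\}$ is slow. Under (H3), also $E\|\hat\theta_t-\nu_t\|^2\to0$.*

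The proof is in Appendix B. The corrected forms of the two theorems of [1] follow at once.

**THEOREM 2.** *Assume (A9)–(A11) and (H1). Then (H2) and (H3) imply (3), together with $E\|\hat\theta_t-\bar\theta_t\|^2\to0$. Moreover, if either of (H2) and (H3) holds, the other is necessary for (3).*

*Proof.* Write

$$\hat\theta_t-\bar\theta_t=(\hat\theta_t-\nu_t)+(\nu_t-\bar\theta_t).$$

By Theorem 1, the three differences tend to zero a.s. exactly when (3), (H3) and (H2), respectively, hold. Any two of these therefore imply the third. The last difference is uniformly bounded, since $\|\nu_t\|^2\le E\|f(X_1)\|^2/\delta$. Theorem 1 and bounded convergence then give the mean-square statement. ∎

**THEOREM 3.** *Assume (A9)–(A13), (H1) and (H2). Then (4) holds, with*

$$G_k=\|\theta^*-\theta^{(k)}\|-\|\bar\theta-\theta^{(k)}\|.$$

*Proof.* By (A12) and (H2), $\nu_t\to\bar\theta$, so Theorem 1 gives $\hat\theta_t\to\bar\theta$ a.s. For the non-GGA, $p_t=1$ and $\nu_t=\theta^*$, so the same theorem gives $\tilde\theta_t\to\theta^*$ a.s. By (A13), every coordinate of $\bar\theta-\theta^{(k)}$ is smaller in absolute value than that of $\theta^*-\theta^{(k)}$. Hence $G_k>0$. ∎

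REMARKS.

1. Whenever $\nu_t\to\nu$, the same proof shows, without (H2), (A12) or (A13), that the difference in (4) tends to $\|\theta^*-\theta^{(k)}\|-\|\nu-\theta^{(k)}\|$. The accepted mean thus decides which algorithm is better.

2. Theorem 1 is a pathwise statement, so the limits in (3) and (4) hold at almost every path on which the hypotheses hold. For this purpose (A11) can be weakened to $\inf_tp_t>0$ on the path. Indeed, replace $I_t$ by $1$ whenever $p_t\le\delta$. The new rule satisfies (A11) and agrees with the old one on $\{\inf_tp_t>\delta\}$. Now take $\delta=1/2,1/3,\ldots$.

3. Suppose (3) holds for every label and the matrices $(\beta_{kj}(t))$ have bounded inverses. Multiplying by the inverses recovers the true parameters, which is the conclusion of Theorem 2 of [1].

## 5. EXAMPLES

Throughout, $N=q=1$ and $f(x)=x$, so the zone is an interval centered at $\hat\theta_{t-1}$.

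### 5.1. FAILURE OF THE PRINTED STATEMENTS

On $[-1,2]$ consider the densities

$$(1-2\theta)\,\frac{2(2-x)}9+\frac{2\theta}{3},\qquad 0\le\theta\le\tfrac12,$$

which have mean $\theta$. Take two equally likely classes with $\theta^{(1)}=0$ and $\theta^{(2)}=1/2$, and let $\alpha_{11}=\alpha_{22}=5/7$. Use $a_t=1/t$ and zones of radius $1$.

Samples labeled $1$ have density $g(x)=(26-10x)/63$ on $[-1,2]$, and $\theta^*=1/7$. The estimates stay in $[-1,2]$. Both the zone and its complement therefore meet this interval in length at least $1$, and each has probability at least $6/63$. The same is true for label $2$, whose density is $(23-4x)/63$. Thus (A1)–(A11) and (H1) hold.

For label $1$, the conditional mean of the step in (1) is $a_th(\hat\theta_{t-1})$, where

$$h(c)=\int_0^1s\,[g(c+s)-g(c-s)]\,ds.$$

This is negative for $0\le c\le2$, since $g$ is strictly decreasing on its support and vanishes to the right of it. For $-1\le c\le0$, integration gives

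$$h(c)=\frac{(c+2)(5c+1)(c-10)}{189}.$$

So $-h(c)/(c+1/5)$ extends to a positive continuous function on $[-1,2]$, with minimum $\kappa>0$. Each step has length at most $a_t$. Hence $r_t=|\hat\theta_t+1/5|$ satisfies $d_t\le a_t$ and

$$E_{t-1}r_t^2\le(1-2\kappa a_t)r_{t-1}^2+a_t^2.$$

By Lemma 1, $\hat\theta_t\to-1/5$ a.s.

For label $2$, the corresponding polynomial is $(c+2)(4c^2-77c-8)/378$. It has exactly one zero in $[-1,0]$, which is simple and interior, and the same argument gives convergence to that zero. So (A12) holds for both labels.

For label $1$ the limiting zone is $[-6/5,4/5]$, to which the two classes give probabilities $21/25$ and $3/5$. The weights (2) therefore have the following limits, which are unchanged if the weights are averaged over the past.

| Reading | $(\beta_{11},\beta_{12})$ | $\bar\theta$ |
|---|---|---|
| Unnormalized | $(3/5,\ 6/35)$ | $3/35$ |
| Normalized | $(7/9,\ 2/9)$ | $1/9$ |

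In both cases $0<\bar\theta<1/7$, so (A13) holds. But $\hat\theta_t\to-1/5$, so (3) fails, as it does for any nonnegative weights. Also,

$$|\tilde\theta_t-\theta^{(1)}|-|\hat\theta_t-\theta^{(1)}|\to\frac17-\frac15=-\frac2{35}\quad\text{a.s.},$$

contrary to (4). Since $\nu_t$ converges, the only one of our assumptions that fails is (H2).

### 5.2. SUMMABLE STEPS

Assumption (H1) cannot be omitted from Theorem 2 either. Take normal classes and zones of radius $|\hat\theta_{t-1}|+t$. These contain $[-t,t]$, so (A11) holds and both $\nu_t$ and $\bar\theta_t$ tend to $\theta^*$. If $\sum_{t\ge2}a_t\le1/2$, then (1) gives

$$|\hat\theta_t|\ge\tfrac12|X_1|-\sum_{s\ge2}a_s|X_s|.$$

The series is a.s. finite and independent of $X_1$. The right side therefore exceeds $|\theta^*|+1$ with positive probability, and (3) fails.

### 5.3. A CASE OF IMPROVEMENT

Take three classes, uniform on unit intervals centered at $0$, $1$ and $10$, with every $\epsilon_{1j}>0$. Use $a_t=1/t$, zones of radius $3$ and normalized weights. If $X_1$ is not from the third class, every zone contains the first two classes and misses the third. Then

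$$\nu_t=\bar\theta_t=\frac{\epsilon_{12}}{\epsilon_{11}+\epsilon_{12}}\in(0,\theta^*).$$

By Remark 2, the limit in (4) holds a.s. on this event.

## APPENDIX A: PROOF OF LEMMA 1

Put $v_t=Er_t^2$. Summing (C1) gives, for $t>n\ge t_0$,

$$v_t+\delta\sum_{s=n+1}^ta_sv_{s-1}\le v_n+K^2\sum_{s>n}a_s^2.\tag{A.1}$$

Thus $\sum a_sv_{s-1}<\infty$, and (H1) forces $\liminf v_n=0$. Letting $n\to\infty$ in (A.1) along a subsequence with $v_n\to0$ shows that $v_t\to0$.

Now put $u_t=\min(r_t,1)$. If $\Delta=u_t-u_{t-1}$ is positive, then $\Delta\le d_t$ and

$$u_t^3-u_{t-1}^3=3u_{t-1}^2\Delta+(u_t+2u_{t-1})\Delta^2\le3r_{t-1}^2d_t+3d_t^2.\tag{A.2}$$

The final bound holds trivially if $\Delta\le0$. By (C2), $E_{t-1}d_t\le Ka_t$. Adding up (A.2), using $u_n^3\le r_n^2$ and taking expectations, we get

$$E\sup_{t\ge n}u_t^3\le v_n+3\sum_{t>n}\bigl(Ka_tv_{t-1}+K^2a_t^2\bigr).$$

The right side tends to zero as $n\to\infty$. Hence $E\limsup u_t^3=0$, that is, $r_t\to0$ a.s. ∎

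## APPENDIX B: PROOF OF THEOREM 1

By (A10), choose $M>0$ with $E\|f(X_1)\|^2\le\delta M^2$. Then $\|\nu_t\|\le M$ by the Cauchy–Schwarz inequality and (A11). By (A9), choose $t_0\ge1$ with $a_t\le1/2$ for $t>t_0$. Define the noise-free recursion

$$z_{t_0}=0,\qquad z_t=z_{t-1}+a_tp_t(\nu_t-z_{t-1}).\tag{B.1}$$

Each step is a convex combination, so $\|z_t\|\le M$.

*The estimate follows $z_t$.* Put

$$e_t=\hat\theta_t-z_t,\qquad U_t=I_t\bigl(f(X_t)-z_{t-1}\bigr),\qquad \xi_t=U_t-E_{t-1}U_t.$$

Then $E_{t-1}\xi_t=0$ and $E_{t-1}\|\xi_t\|^2\le E_{t-1}\|U_t\|^2\le4M^2$. Since $E_{t-1}U_t=p_t(\nu_t-z_{t-1})$, subtracting (B.1) from (1) gives

$$e_t=e_{t-1}+a_t(\xi_t-I_te_{t-1}).\tag{B.2}$$

In particular $\|e_t\|\le\|e_{t-1}\|+a_t\|\xi_t\|$. Squaring (B.2) and using $\|\xi_t-I_te_{t-1}\|^2\le2\|\xi_t\|^2+2I_t\|e_{t-1}\|^2$, we also get

$$
\begin{aligned}
E_{t-1}\|e_t\|^2&\le\bigl(1-2a_t(1-a_t)p_t\bigr)\|e_{t-1}\|^2+8M^2a_t^2\\
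&\le(1-\delta a_t)\|e_{t-1}\|^2+8M^2a_t^2.
\end{aligned}
$$

By (1) and (A10), $E\|e_{t_0}\|^2<\infty$. Lemma 1, with $r_t=\|e_t\|$ and $K=3M$, now gives $e_t\to0$ a.s. and in mean square.

It remains to show that, on each path, $z_t-\nu_t\to0$ exactly when $\{\nu_t\}$ is slow. The mean-square assertion will then follow by bounded convergence.

*Slowness is sufficient.* Let $\nu_t=y_t+o(1)$ with $y_t-y_{t-1}=o(a_t)$. By (B.1),

$$z_t-y_t=(1-a_tp_t)(z_{t-1}-y_{t-1})+o(a_t).$$

For any $\eta>0$ and all large $t$, therefore,

$$\|z_t-y_t\|-\eta\le(1-\delta a_t)\bigl(\|z_{t-1}-y_{t-1}\|-\eta\bigr).$$

The products of the factors $1-\delta a_t$ tend to zero by (H1), so $\limsup\|z_t-y_t\|\le\eta$. Since $\eta$ is arbitrary, $z_t-\nu_t\to0$.

*Slowness is necessary.* Suppose $z_t-\nu_t\to0$. Since $\|z_t-z_{t-1}\|\le2Ma_t\to0$, we have $\nu_t-z_{t-1}\to0$. Then (B.1) gives $z_t-z_{t-1}=o(a_t)$, and we may take $y_t=z_t$. ∎
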